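# Prescribed eigenvalues for weighted kernel operators on Gaussian and Matérn reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted kernel operator maps $f$ to $\sum_i w_if(x_i)k(x_i,\cdot)$, where the weights $w_i$ are real. Imaizumi proposed this form for compact score operators in semiparametric models. A general compact operator does not have this form, so we ask which lists of nonzero eigenvalues the form can produce. We consider Gaussian and Matérn kernels on $\mathbb R^d$, and null sequences with infinitely many terms of each sign.

For the Gaussian kernel, and for Matérn smoothness $\nu>1/2$, every such sequence occurs with its multiplicities, apart from one family of exceptions. If $d=1$ and $\nu+1/2$ is an integer, the sequence occurs exactly when no value appears more than $\nu+1/2$ times. For $\nu\le1/2$, in every dimension, some such sequence with a single double value does not occur, even in the norm closure of the class.

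## 1 Introduction

A weighted kernel operator on a reproducing kernel Hilbert space (RKHS) is an operator
$$B[f]=\sum_i w_if(x_i)k(x_i,\cdot),\qquad w_i\in\mathbb R. \tag{1}$$
With positive weights, these are the uncentred covariance operators of kernel methods. Imaizumi [8] allows both signs and uses (1) to represent the score operator of a semiparametric model. That paper argues, in its equation (12) and Appendix B, that every compact operator has this form. It also remarks that (1) resembles a spectral decomposition.

The representation fails as stated, even for self-adjoint operators (Section 2.1.1). The remark nevertheless suggests a question. *Can (1) reproduce every spectral decomposition after a change of orthonormal basis?* Distinct eigenvalues are easy to obtain from distant points. Repeated eigenvalues are the difficulty, because distant points still interact and the interaction splits them.

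The answer is known for two classical kernels. For $k(x,y)=(1-xy)^{-1}$ on $(-1,1)$, the operators (1) are Hankel matrices. [11] solves the inverse spectral problem for self-adjoint Hankel operators, and shows that the multiplicities of nonzero eigenvalues $\lambda$ and $-\lambda$ can differ by at most one. [12] also covers singular values, and [13] treats spectral measures of positive Hankel operators. For $e^{-|x-y|}$ on the line, the problem transforms into that of an indefinite string. [6] solves the inverse problem for such strings, whose eigenvalues are all simple.

There are also results for related classes. [7] prescribes the eigenvalues of a fixed matrix multiplied by a complex diagonal matrix. [4] prescribes a finite part of the spectrum of a Laplacian, with multiplicities, in dimension at least three. [2] prescribes spectral data by weakly coupling intervals with point interactions. We know of no earlier solution for the Gaussian kernel or the other Matérn kernels.

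We study null sequences with infinitely many terms of each sign, and prove the following.

| Kernel on $\mathbb R^d$ | Which such sequences are the nonzero eigenvalues of (1)? |
|---|---|
| Gaussian | all |
| Matérn, $\nu>1/2$, with $d\ge2$ or $\nu+1/2\notin\mathbb N$ | all |
| Matérn, $d=1$, $\nu+1/2\in\mathbb N$ | exactly those with multiplicities at most $\nu+1/2$ |
| Matérn, $\nu\le1/2$ | all without repetitions, but not all with a single double value |

Our method uses Arnold's transversality condition, as developed in [5] and, for matrices, in [1]. This condition allows one to join two systems with disjoint spectra. Our main step is to join two systems that share an eigenvalue. We add small atoms that cancel an eigenfunction at distant points, and each added atom must itself contribute an eigenvalue from the prescribed sequence.

Section 2 fixes notation and gives examples. Section 3 presents the construction and the theorems. Section 4 gives consequences, and Section 5 concludes. The results of Section 3 are proved in the Appendix.

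## 2 Weighted kernel operators and their eigenvalues

### 2.1 Kernels and operators

Let
$$k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}|x|^\nu K_\nu(|x|)\quad(0<\nu<\infty),\qquad k(x)=e^{-|x|^2/2}\quad(\nu=\infty).$$
Bandwidths and constant factors can be absorbed into the points and weights. Let $H$ be the real RKHS of $k(x-y)$ on $\mathbb R^d$, and put $k_x=k(\cdot-x)$. These kernels are strictly positive definite. For finite $\nu$, $H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [16].

For finite $\nu$, put $a=\nu-1/2$. The integral formula for $K_\nu$ [15, §7.3] gives
$$k(x)=e^{-|x|}|x|^a g(1/|x|),\qquad g(u)=C_\nu\int_0^\infty e^{-t}t^a(1+tu/2)^a\,dt. \tag{2}$$
The function $g$ is smooth and positive on $[0,\infty)$.

Write $(k_x\otimes k_x)f=f(x)k_x$, and let $\mathcal L$ be the closed span of these operators in operator norm. Every $B\in\mathcal L$ is compact and self-adjoint, and satisfies
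$$\langle Bf_1,f_2\rangle=\langle Bf_3,f_4\rangle\quad\text{whenever } f_1f_2=f_3f_4 . \tag{3}$$

A *list* is a sequence of nonzero reals that is finite or tends to zero, considered up to order. It is *two-sided* if it has infinitely many terms of each sign. We write $\operatorname{sp}B$ for the list of nonzero eigenvalues of $B$, counted with multiplicity.

#### 2.1.1 Examples

**Operators that are not represented.** For a Matérn kernel, (3) gives $\langle Bf_1,f_2\rangle=0$ when $f_1,f_2$ have disjoint supports. For the Gaussian kernel it gives $\langle Bk_x,k_{-x}\rangle=e^{-|x|^2}\langle Bk_0,k_0\rangle$. In both cases some self-adjoint operators of finite rank lie outside $\mathcal L$.

**Three points.** A sum of three terms has a double eigenvalue $\lambda\neq0$ exactly when the matrix $(k(x_i-x_j))-\lambda\operatorname{diag}(1/w_i)$ has rank one. This means that
$$1-\frac{\lambda}{w_3}=\frac{k(x_1-x_3)\,k(x_3-x_2)}{k(x_1-x_2)},$$
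together with the two permuted equations. The third weight can be arbitrarily small only if this ratio is unbounded. By (2), that happens for a Matérn kernel exactly when $\nu>1/2$. This is the source of the threshold.

### 2.2 Regular configurations

A zero of a smooth map is *submersive* if the differential there is onto. We repeatedly use the following form of the implicit function theorem.

**(P)** If $p$ is a submersive zero of $F$, and $F_R\to F$ in $C^1$ near $p$, then for large $R$ the maps $F_R$ have submersive zeros $p_R\to p$.

All our points lie in a subspace $\mathbb R^D\subset\mathbb R^d$. We take $D=2$ if $d\ge2$ and $a\in\mathbb N=\{1,2,\dots\}$, and $D=1$ otherwise. Let $\mathbf e$ be the first coordinate vector.

A *configuration* $\theta=(x_i,w_i)_{i\le n}$ consists of atoms at distinct points of $\mathbb R^D$ with nonzero weights. Let $B_\theta$ be its operator, $K$ its Gram matrix, and $W=\operatorname{diag}(w_i)$. In an orthonormal basis of $\operatorname{span}\{k_{x_i}\}$, the operator has the matrix $S(\theta)=K^{1/2}WK^{1/2}$. An eigenfunction for $\lambda\neq0$ has the form $\psi=\sum c_ik_{x_i}$, where
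$$WKc=\lambda c,\qquad\text{that is,}\qquad \lambda c_i=w_i\psi(x_i). \tag{4}$$
We call the $c_i$ its *charges*.

Fix a symmetric matrix $S_0$. For $S$ near $S_0$ and each distinct eigenvalue $\mu$ of $S_0$, take the spectral subspace of $S$ for the eigenvalues near $\mu$. Write $S-\mu$ on this subspace in a smoothly chosen orthonormal basis. Let $\mathcal E(S)$ be the collection of these symmetric blocks.

Then $\mathcal E(S)=0$ exactly when $S$ and $S_0$ have the same eigenvalues. At such a point, $d\mathcal E$ sends $\dot S$ to its compressions to the eigenspaces of $S$.

We call $\theta_0$ *regular* if it is a submersive zero of $\mathcal E(\theta):=\mathcal E(S(\theta))$, with $S_0=S(\theta_0)$. A single atom is regular. A parameter-dependent orthogonal change of basis adds a commutator with $S$ to $\dot S$, and so does not affect regularity.

## 3 Method to prescribe eigenvalues

For $\nu>1/2$, define
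$$m^*=\begin{cases}\nu+1/2&\text{if } d=1 \text{ and }\nu+1/2\in\mathbb N,\\ \infty&\text{otherwise.}\end{cases}$$

### 3.1 Joining two configurations

Fix $\lambda\ne0$ and $\delta>0$. Fix also a set $U\subset\mathbb R\setminus\{0,\lambda\}$ that accumulates at $0$ from both sides.

A *cluster* is a regular configuration $\theta'=(y_j,w'_j)_{j\ge0}$ whose eigenvalues are simple, consist of $\lambda$ and elements of $U$, and whose weights satisfy
$$|w_0'-\lambda|+\sum_{j\ge1}|w'_j|<\delta .$$
Near a cluster $\theta_0'$, we write $\mathcal E'$ for its spectral equations. We write $\psi$ for the smoothly chosen unit eigenfunction whose eigenvalue is near $\lambda$. For points $X=(x_i)_{i\le n}$, put
$$\Psi_R(X,\theta')=\big(\psi(x_i+R\mathbf e)\big)_{i\le n}.$$

**Lemma 1.** *Let $\theta_0$ be regular, with $\lambda$ of multiplicity $r\ge1$ and no eigenvalue in $U$. Let $\theta_0'$ be a cluster. For large $R$, there are smooth maps $\mathcal E_R$ and $r\times n$ matrices $F_R$, defined on a fixed neighbourhood of $(\theta_0,\theta_0')$, with the following properties.*

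*(i) In $C^1$, we have $\mathcal E_R=(\mathcal E(\theta),\mathcal E'(\theta'))+O(e^{-R/2})$ and $F_R=F(\theta)+O(e^{-R/2})$. The rows of $F(\theta_0)$ are $\lambda$ times the charge vectors of a basis of the $\lambda$-eigenspace of $B_{\theta_0}$.*

*(ii) At a submersive zero of $(\mathcal E_R,F_R\Psi_R)$, the union of $\theta$ and the translate of $\theta'$ by $-R\mathbf e$ is regular. Its eigenvalues are those of $\theta_0$ and $\theta_0'$, with multiplicities added.*

### 3.2 Cancelling an eigenfunction at distant points

A cluster $\theta_0'$ is a *shield* for distinct points $X_0$ if, near $(X_0,\theta_0')$ and for large $R$, there is a smooth factorization $\Psi_R=L_RZ_R$ such that:

- the matrix $L_R$ is onto;
- $Z_R$ converges in $C^1$ to a map $Z(\theta')$;
- $\theta_0'$ is a submersive zero of $(\mathcal E',Z)$.

**Lemma 2.** *For the Gaussian kernel, every finite subset of $\mathbb R$ has a shield.*

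For Matérn kernels we cancel moments of the charges. For a multi-index $\gamma$, let $[\gamma]=2\gamma_1+\gamma_2$, with $\gamma_2=0$ if $D=1$. For $\psi=\sum c_jk_{y_j}$, put
$$A_\gamma=\sum_jc_je^{y_j\cdot\mathbf e}y_j^\gamma .$$

**Lemma 3.** *Let $1/2<\nu<\infty$, and let $M\ge0$ be even. If $m^*<\infty$, assume $M\le2a$. Then some cluster is a submersive zero of $\big(\mathcal E',(A_\gamma)_{[\gamma]<M}\big)$ and has $(A_\gamma)_{[\gamma]=M}\neq0$.*

**Lemma 4.** *If $1/2<\nu<\infty$ and $m^*=\infty$, every finite subset of $\mathbb R^D$ has a shield.*

These lemmas give the induction step.

**Proposition 1.** *Let $\nu>1/2$. Let $\theta_0$ be regular, with no eigenvalue in $U$, and with $\lambda$ of multiplicity $r<m^*$. There is a regular configuration whose eigenvalues are those of $\theta_0$, one further copy of $\lambda$, and finitely many distinct elements of $U$. It consists of:*

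- *a perturbation of $\theta_0$ by less than $\delta$ in $\ell^1$;*
- *a main atom, farther than $1/\delta$ from the old atoms, with weight within $\delta$ of $\lambda$;*
- *auxiliary atoms of total absolute weight less than $\delta$.*

*If $r=0$, this holds for every $\nu>0$, without $U$ and without auxiliary atoms.*

### 3.3 Theory of the representation

**Theorem 1.** *Let $1/2<\nu\le\infty$ and $d\ge1$. For a two-sided list $\Lambda$, the following are equivalent.*

*(a) $\Lambda=\operatorname{sp}B$ for a series (1) that converges unconditionally in operator norm.*

*(b) $\Lambda=\operatorname{sp}B$ for some $B\in\mathcal L$.*

*(c) No value occurs in $\Lambda$ more than $m^*$ times.*

No rate of decay is assumed, and no relation is assumed between the positive and negative terms.

**Theorem 2.** *Let $d\ge1$.*

*(a) For $0<\nu\le\infty$, every list without repeated values equals $\operatorname{sp}B$ for an unconditionally norm convergent series (1).*

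*(b) For $0<\nu\le1/2$, there is $\varepsilon_0=\varepsilon_0(\nu,d)>0$ such that no $B\in\mathcal L$ has $\operatorname{sp}B=(1,1,\mu_1,\mu_2,\dots)$ with $\sum|\mu_j|\le\varepsilon_0$.*

## 4 Consequences

In this section, $\nu>1/2$ and $m^*=\infty$.

**Score operators.** Let $T$ be a compact operator of infinite rank between real Hilbert spaces, with singular values $s_j$. Apply Theorem 1 to the list $((-1)^js_j)$. Comparing singular value decompositions gives $T=V_1BV_2$, where $B$ is a series (1) and $V_1,V_2$ are partial isometries. So, in infinite rank, the form (1) places no restriction on the nonzero spectrum of the information operator $T^*T$.

**Quadratic statistics.** Let $G$ be a centred Gaussian field with covariance $k$. Let $(\lambda_j)$ be two-sided and absolutely summable. The weights constructed in Appendix F are then absolutely summable. Diagonalizing $B$ gives
$$\sum_iw_iG(x_i)^2\overset{d}{=}\sum_j\lambda_j\xi_j^2,$$
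where the $\xi_j$ are independent standard normal variables.

**Bounded centres.** Our series use unbounded sets of centres. For the Gaussian kernel, however, $x\mapsto k_x\otimes k_x$ is real analytic. By the Hahn–Banach theorem, centres in any nonempty open set generate all of $\mathcal L$. Every two-sided list is therefore attained by a norm limit of finite sums with centres in that set.

## 5 Conclusion

We have determined which Gaussian and Matérn kernels realize every two-sided list. For $\nu>1/2$, we have characterized the two-sided lists that occur.

We do not prescribe the null space. We also do not characterize the lists with repetitions that fail to be two-sided, or all admissible lists for $\nu\le1/2$. A change of basis changes the range of an operator, so these results do not justify the estimator of the nuisance projection in [8].

## A Proof of lemma 1

Let $V$ be the span of the kernel sections of the union, and let $B$ be its operator. We keep the name $\psi$ for the translated eigenfunction. The Gram matrix of the union is block diagonal up to $O(e^{-R/2})$ in $C^1$.

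If the cross entries are set to zero, the compression of $B$ to $V\ominus\mathbb R\psi$ has $\lambda$ with multiplicity $r$ at the base point. The actual compression therefore has exactly $r$ eigenvalues near $\lambda$. Let $\phi_1,\dots,\phi_r$ be a smooth orthonormal basis of their spectral subspace. Complete it to a smooth orthonormal basis of $V$ that ends with $\psi$. In this basis,
$$B=\begin{pmatrix}M_1&C\\C^T&M_2\end{pmatrix},$$
and only the last column of $C$ can be nonzero.

The cluster's operator maps $\psi$ to a multiple of itself. Hence the last column of $C$ is $F_R\Psi_R$, where $F_R=(w_i\phi_l(x_i))_{l,i}$.

Let $\mathcal E_R$ consist of $M_1-\lambda I$ and the spectral equations of $M_2$, taken relative to its value at the decoupled base point. All these objects are fixed smooth functions of the Gram matrix, the weights and the charges of $\psi$. When the cross entries vanish, they reduce to $(\mathcal E(\theta),\mathcal E'(\theta'))$ and to a matrix $F(\theta)$. Together with (4), this proves (i).

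At a zero of $(\mathcal E_R,F_R\Psi_R)$, we have $B=\lambda I\oplus M_2$, which has the required eigenvalues. The eigenvalue $\lambda$ of $M_2$ is simple, and its unit eigenvector $u$ is close to $\psi$. The compression of $\dot B$ to the $\lambda$-eigenspace has blocks
$$\dot M_1,\qquad \langle\dot M_2u,u\rangle,\qquad \dot Cu=\langle u,\psi\rangle\,d(F_R\Psi_R).$$
The other compressions are those of $\dot M_2$. Since $\langle u,\psi\rangle\ne0$, a submersive zero is regular. ∎

## B Proof of lemma 2

**Adding a small atom.** Suppose that a cluster is a submersive zero of a system $\Phi$, consisting of $\mathcal E'$ and possibly some charges. Add an atom $(y,w)$ at a new point.

At $w=0$, the enlarged matrix $W^+K^+$ has the old eigenvalues and a simple eigenvalue $0$. All eigenvalues and the charges of $\psi$ are therefore smooth near $w=0$. Let $\mu$ be the new eigenvalue. It vanishes identically on $w=0$, and taking determinants gives $\partial_w\mu=\det K^+/\det K>0$ there.

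Thus $(\Phi,\mu)$ is a submersion. We can keep $\Phi=0$ and give $\mu$ any sufficiently small value in $U$. The old atoms move arbitrarily little, and $w$ has the sign of $\mu$.

If $y$ is a simple zero of $\psi$, we can also impose $\psi(y)=0$ submersively. Indeed, at $w=0$ the $y$-derivative of $(\Phi,\mu,\psi(y))$ is $(0,0,\psi'(y))$. Once $w\ne0$, equation (4) shows that this condition is equivalent to the vanishing of the new charge.

**Creating zeros.** Starting from the atom $(0,\lambda)$, we build clusters with points $y_0<\dots<y_j$ such that $\psi$ has $j$ sign changes in $(y_j,\infty)$. The function $e^{x^2/2}\psi(x)$ is a sum of $j+1$ exponentials, so it has at most $j$ real zeros counted with multiplicity. Hence all its zeros are simple, and $c_j\ne0$.

Choose $y_{j+1}>y_j$ to the left of all these zeros, and add a small atom there. By (4), we can choose the sign of $\mu$ so that $c_{j+1}c_j<0$. The old sign changes persist. The sign of $\psi$ near $+\infty$ is reversed, which creates one more.

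**Placing atoms at the zeros.** Let $n$ be the number of points to be shielded, and stop at $j=n$. Now add atoms at the $n$ simple zeros, one at a time, imposing zero charge on each. The resulting cluster has points $y_0<\dots<y_{2n}$. It is a submersive zero of $(\mathcal E',Z)$, where $Z=(c_{n+1},\dots,c_{2n})$.

Take
$$L_R=\big(k(x_i+R-y_j)\big)_{i\le n<j}=\operatorname{diag}\big(e^{-(x_i+R)^2/2}\big)\,\big(e^{x_iy_j}\big)\,\operatorname{diag}\big(e^{Ry_j-y_j^2/2}\big).$$
The middle matrix is invertible, by the same count of zeros. The charges $c_0,\dots,c_n$ contribute $O(Re^{-R(y_{n+1}-y_n)})$ in $C^1$ to $Z_R=L_R^{-1}\Psi_R$. The remaining charges contribute exactly $Z$. ∎

## C Proof of lemma 3

### C.1 Expansion at infinity

Write $z=(t,v)$, with $v=0$ if $D=1$, and put $\Delta_\varepsilon z=(\varepsilon^2t,\varepsilon v)$. Let $x=\Delta_{1/\varepsilon}z$ and $\rho=(t^2+\varepsilon^2v^2)^{1/2}$. By (2),
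$$\kappa(z,\varepsilon):=\varepsilon^{2a}e^{x\cdot\mathbf e}k(x)=\rho^ae^{-v^2/(t+\rho)}g(\varepsilon^2/\rho).$$
This function is smooth for $t>0$ and $\varepsilon\ge0$. Its limit is
$$\kappa_0(z)=g(0)\,t^ae^{-v^2/(2t)},\qquad \kappa_0(\Delta_\tau z)=\tau^{2a}\kappa_0(z).$$

Put $\alpha_\gamma=(-\partial_z)^\gamma\kappa/\gamma!$. For arbitrary charges, Taylor's theorem gives
$$\varepsilon^{2a}e^{x\cdot\mathbf e}\psi(x)=\sum_jc_je^{y_j\cdot\mathbf e}\kappa(z-\Delta_\varepsilon y_j,\varepsilon)=\sum_{[\gamma]\le m}\varepsilon^{[\gamma]}A_\gamma\alpha_\gamma(z,\varepsilon)+O(\varepsilon^{m+1}). \tag{5}$$
The error bound holds locally uniformly in $C^1$ with respect to $z$, the $c_j$ and the $y_j$.

We also need the following fact.

**(I)** If $m^*=\infty$, the derivatives $\partial^\gamma\kappa_0$ are linearly independent.

For $D=1$, this holds because $a$ is not an integer. For $D=2$, the Fourier transform of $\kappa_0$ in $v$ is a multiple of $t^{a+1/2}e^{-t\xi^2/2}$. A relation $P(\partial_t,\partial_v)\kappa_0=0$ therefore gives $P(\partial_t-\xi^2/2,i\xi)\,t^{a+1/2}=0$ for all $\xi$. Since $a+1/2$ is not an integer, $P=0$.

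### C.2 Adding a distant atom

Fix $m$. Write $A=(A_\gamma)_{[\gamma]=m}$ and $\pi(z)=(z^\gamma)_{[\gamma]=m}$, and put
$$h(A,z)=\sum_{[\gamma]=m}A_\gamma\alpha_\gamma(z,0),\qquad \sigma(z)=\sum_{[\gamma]<m}z^\gamma\alpha_\gamma(z,0).$$
For linear functionals $\ell_i$, a cluster has *type* $(m;\ell_1,\dots,\ell_j)$ if it is a submersive zero of
$$\mathcal E',\qquad (A_\gamma)_{[\gamma]<m},\qquad \ell_1(A),\dots,\ell_j(A).$$

**Claim.** *Take a cluster of this type, a point $z=(1,v)$ with $\ell_i(\pi(z))=0$ for $i\le j$, and a number $p\neq0$. Assume that*
$$h(A,z)\ne0,\qquad h(A,z)\ne p\,\sigma(z).$$
*Adding one atom gives a cluster of the same type, with its new vector $A$ arbitrarily close to $A+p\pi(z)$. If $\ell_{j+1}(A+p\pi(z))=0$ and $\ell_{j+1}(\pi(z))\ne0$, we can obtain type $(m;\ell_1,\dots,\ell_{j+1})$. In both cases the new $A_\gamma$ is nonzero whenever $m<[\gamma]\le m+2$ and $z^\gamma\neq0$.*

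*Proof.* Abbreviate $h=h(A,z)$ and $\sigma=\sigma(z)$, and put $s=p/(h-p\sigma)$. Let $\mu\to0$ in $U$ with the sign of $s\lambda$, and define $\varepsilon$ by
$$\mu=s\lambda\varepsilon^{2a}.$$
Since $a>0$, we have $\varepsilon\to0$. Add an atom of weight $\omega\mu$ at $y=\Delta_{1/\varepsilon}z_\tau$, where $z_\tau=\Delta_\tau z$ and $(\omega,\tau)$ is near $(1,1)$.

Choose local coordinates $\big(\zeta,(A_\gamma)_{[\gamma]<m}\big)$ centred at the old cluster, such that $\mathcal E'$ and the $\ell_i(A)$ are components of $\zeta$. Substitute
$$A_\gamma=\varepsilon^{m-[\gamma]}u_\gamma\qquad([\gamma]<m),$$
with $u$ bounded. The limits below hold in $C^1$ with respect to $(\zeta,u,\omega,\tau)$. We write $A(\zeta)$ and $\lambda(\zeta)$ for the values at the point with coordinates $(\zeta,0)$.

The new off-diagonal Gram entries are $O(e^{-c/\varepsilon^2})$ in $C^1$. Up to errors of this order, the old eigenvalues and charges are unaffected by the new atom, and the new eigenvalue is $\omega\mu$. Such errors remain negligible after multiplication by any power of $1/\varepsilon$.

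Mark quantities of the enlarged configuration by $+$. By (4), the new charge is exactly
$$c_y=\frac{\omega\mu}{\lambda^+-\omega\mu}\sum_ic_i^+k(y-y_i),$$
where the sum is over the old atoms. Applying (5) to this sum gives
$$\varepsilon^{-m}e^{y\cdot\mathbf e}c_y\to q:=\frac{s\omega\lambda}{\lambda(\zeta)}\Big(\sum_{[\gamma]<m}u_\gamma\alpha_\gamma(z_\tau,0)+h(A(\zeta),z_\tau)\Big).$$
Consequently,
$$\varepsilon^{[\gamma]-m}A^+_\gamma\to\begin{cases}u_\gamma+qz_\tau^\gamma,&[\gamma]<m,\\ A_\gamma(\zeta)+qz_\tau^\gamma,&[\gamma]=m,\\ qz_\tau^\gamma,&[\gamma]>m.\end{cases}\tag{6}$$

After rescaling, the equations defining the type therefore converge to
$$\mathcal E'(\zeta)=0,\qquad \omega=1,\qquad \ell_i(A(\zeta))=0\ \ (i\le j),\qquad u_\gamma+qz_\tau^\gamma=0\ \ ([\gamma]<m).$$
The first three groups are coordinate equations, and we solve them by $\zeta=0$ and $\omega=1$. The last group is then affine in $u$, with determinant $1+s\tau^{2a}\sigma$. At $\tau=1$, this determinant equals $h/(h-p\sigma)\ne0$. The solution satisfies
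$$\tau^mq=\frac{s\tau^{2a}h}{1+s\tau^{2a}\sigma}.$$
At $\tau=1$, the right side equals $p$ and has nonzero derivative.

So the limit system has a submersive zero with $\tau=1$ and $q=p$. Under the additional hypothesis, this remains true after we append the equation $\ell_{j+1}(A(\zeta)+\tau^mq\,\pi(z))=0$. Now (P) and (6) prove the claim. The old atoms move by $o(1)$ and the new weight is $o(1)$, so the result is again a cluster. ∎

### C.3 Induction on the moments

The single atom $(0,\lambda)$ has type $(0;\emptyset)$ and $A_0\ne0$. Suppose we have a cluster of type $(m;\emptyset)$ with $m<M$ and $A\ne0$. If $D=1$, only even $m$ occur.

For $z=(1,v)$, the number $h(\pi(z),z)$ is the coefficient of $\varepsilon^m$ in
$$\kappa_0(z-\Delta_\varepsilon z)=g(0)e^{-v^2/2}(1-\varepsilon^2)^a\exp\Big(\frac{v^2\varepsilon}{1+\varepsilon}\Big).$$
The number $h(\pi(z),z)+\sigma(z)$ is the sum of the coefficients up to order $m$.

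If $D=1$ and $m=2j$, these two numbers are
$$g(0)(-1)^j\binom aj\qquad\text{and}\qquad g(0)(-1)^j\binom{a-1}j .$$
Both are nonzero if $a\notin\mathbb N$ or $j<a$, which our assumption on $M$ ensures. If $D=2$, each is $e^{-v^2/2}$ times a polynomial of degree exactly $2m$.

Let $J$ be the number of components of $A$. The components of $\pi(1,v)$ are distinct monomials. We can therefore choose $z_l=(1,v_l)$ for $l\le J$, such that both numbers are nonzero at each $z_l$ and the vectors $\pi_l=\pi(z_l)$ form a basis. If $D=2$, we take $v_l>0$.

Let $\ell_l$ be the dual basis, and put $A^{[l]}=\sum_{i\ge l}\ell_i(A)\pi_i$. Consider the $3J$ linear functionals
$$\ell_l(A),\qquad h(A^{[l]},z_l),\qquad h(A^{[l]},z_l)+\ell_l(A)\sigma(z_l). \tag{7}$$
None is identically zero, as we see by taking $A=\pi_l$.

We may assume that none vanishes at our $A$. For $D=1$ this is automatic, because $J=1$ and $A\neq0$. For $D=2$, (I) and homogeneity show that the analytic function $v\mapsto h(A,(1,v))$ is not identically zero. Choose $v$ such that this function is nonzero and no functional in (7) vanishes at $\pi(1,v)$. One application of the Claim, with $p$ outside a finite set, then makes all of (7) nonzero.

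Now apply the Claim for $l=1,\dots,J$, using the point $z_l$ and taking $p$ to be minus the current value of $\ell_l(A)$. Before step $l$, the current vector is as close to $A^{[l]}$ as we wish, so (7) supplies the hypotheses. Step $l$ adds the equation $\ell_l=0$.

After $J$ steps the type is $(m+1;\emptyset)$. If $D=1$, this is the same as $(m+2;\emptyset)$. The next moment vector is nonzero by the last assertion of the Claim, which completes the induction. ∎

## D Proof of lemma 4

Put $\varepsilon=R^{-1/2}$, and apply (5) at $z=\mathbf e+\Delta_\varepsilon x_i$. With $Z=(A_\gamma)_{[\gamma]<M}$, we get
$$\Psi_R=N_R(LZ+E),\qquad L_{i\gamma}=\varepsilon^{[\gamma]}\alpha_\gamma(\mathbf e+\Delta_\varepsilon x_i,\varepsilon).$$
Here $N_R$ is an invertible diagonal matrix, and $E=O(\varepsilon^M)$ in $C^1$.

We bound the least singular value of $L$ from below, with an exponent that does not depend on $M$. By (I) and analyticity, there is $M_1$ such that the matrix
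$$\big(\partial^{\gamma+\beta}\kappa_0(\mathbf e)\big)_{[\gamma]\le M_1,\ [\beta]\le2n}$$
has full column rank.

For a unit vector $b\in\mathbb R^n$, put $b_\beta=\sum_ib_ix_i^\beta$. Polynomial interpolation gives $\max_{[\beta]\le2n}|b_\beta|\ge c$, uniformly for $X$ near $X_0$. Taylor's theorem gives
$$\sum_ib_i\,\partial^\gamma\kappa(\mathbf e+\Delta_\varepsilon x_i,\varepsilon)=\sum_{[\beta]\le2n}\partial^{\gamma+\beta}\kappa(\mathbf e,\varepsilon)\frac{\varepsilon^{[\beta]}b_\beta}{\beta!}+O(\varepsilon^{2n+1}).$$
As a vector indexed by $[\gamma]\le M_1$, this has norm at least $c\varepsilon^{2n}$ for small $\varepsilon$. Hence, whenever $M>M_1$,
$$|L^Tb|\ge c\,\varepsilon^{M_0},\qquad M_0=2n+M_1 .$$

Since $L$ is bounded in $C^1$, its right inverse $L^\dagger=L^T(LL^T)^{-1}$ is $O(\varepsilon^{-4M_0})$ in $C^1$. Take $M=4M_0+2$ and the cluster given by Lemma 3. Then $L_R=N_RL$ and $Z_R=Z+L^\dagger E$ satisfy the definition of a shield. ∎

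## E Proof of proposition 1

**The case $r=0$.** Add an atom at $-R\mathbf e$ with weight $w$ near $\lambda$. The spectral equations converge in $C^1$ to $(\mathcal E(\theta),w-\lambda)$, and (P) applies.

**The case $r\ge1$, $m^*=\infty$.** Take a shield for the points of $\theta_0$. By Lemma 1(i) and (P), the map $(\mathcal E_R,Z_R)$ has submersive zeros tending to $(\theta_0,\theta_0')$. At these zeros,
$$F_R\Psi_R=0,\qquad d(F_R\Psi_R)=F_RL_R\,dZ_R .$$
Both $F_R$ and $L_R$ are onto, so Lemma 1(ii) applies.

**The case $1\le r\le a$, $d=1$, $a\in\mathbb N$.** By (2), $k(x)=e^{-x}P(x)$ for $x\geq0$, where $P$ is a polynomial of degree $a$. Take the cluster of Lemma 3 with $M=2a$. To the right of all its atoms,
$$e^x\psi(x)=\sum_{j=0}^a\frac{(-1)^j}{j!}A_jP^{(j)}(x)=p_0\,(1+p_1x+\dots+p_ax^a).$$
Here $p_0\ne0$ near the cluster. The vector $p_0\cdot(p_1,\dots,p_a)$ is an invertible linear image of $(A_0,\dots,A_{a-1})$. So the cluster is a submersive zero of $(\mathcal E',p)$, where $p=(p_1,\dots,p_a)$.

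Choose smooth local right inverses $\theta(\zeta)$ of $\mathcal E$ and $\theta'(\zeta',p)$ of $(\mathcal E',p)$, passing through the base points. For polynomials $Q$ of degree at most $a$, define
$$T_\theta Q=F(\theta)\big(e^{-x_i}Q(x_i)\big)_{i\le n}\in\mathbb R^r .$$

The map $T_{\theta_0}$ is onto. Otherwise the charges of some nonzero $\lambda$-eigenfunction $\phi$ would satisfy $\sum c_ie^{-x_i}Q(x_i)=0$ for all $Q$. Then $\phi(x)=\sum c_ie^{x-x_i}P(x_i-x)$ would vanish up to and including its leftmost atom with nonzero charge. This contradicts (4).

Since $r<a+1$, there is also $Q_0\ne0$ with $T_{\theta_0}Q_0=0$. Put $\rho=R^{-a-1}$ and $Q=Q_0+\rho q$, where $q$ ranges over a bounded set of polynomials of degree at most $a$. Define $p$ by
$$1+p_1x+\dots+p_ax^a=Q(x-R)/Q(-R).$$
Then $p\to0$ in $C^1$ as a function of $q$.

Take $\theta=\theta(\rho\zeta)$ and $\theta'=\theta'(\rho\zeta',p)$. The vector $\Psi_R$ is now a nonzero scalar multiple of $(e^{-x_i}Q(x_i))_i$. By Lemma 1(i),
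$$\rho^{-1}\Big(\mathcal E_R,\ F_R\big(e^{-x_i}Q(x_i)\big)_i\Big)\to\big(\zeta,\ \zeta',\ T_{\theta_0}q+C\zeta\big)$$
in $C^1$, for some matrix $C$. The limit is a surjective linear map, so (P) and Lemma 1(ii) apply.

In all three cases, the parameters converge to the base point as $R\to\infty$. This gives the stated bounds. ∎

## F Proof of theorem 1

It is clear that (a) implies (b).

### F.1 (c) implies (a)

Enumerate $\Lambda=(\lambda_j)$ and start with one atom of weight $\lambda_1$. At stage $N\ge2$, we have a regular configuration whose eigenvalues form a finite sublist of $\Lambda$. Let $\lambda$ be the first unused term; its index is at least $N$. Let $U$ be the set of values of $\Lambda$ that differ from $\lambda$ and have not yet appeared.

Since $\Lambda$ is two-sided, $U$ accumulates at $0$ from both sides. By (c), the current multiplicity of $\lambda$ is less than $m^*$. Apply Proposition 1 with $\delta=2^{-N}$, and call the resulting operator $B_N$. Every term of $\Lambda$ is eventually used.

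Each point and each weight converges as the stages proceed, and the main atoms remain $1$-separated. By the Schur test, Gram matrices of $1$-separated sets have uniformly bounded norm.

Consider any collection of atoms created after stage $N$, either at a later stage or in the limit. Its main weights are at most $\sup_{j>N}|\lambda_j|+2^{1-N}$ in absolute value. Its auxiliary weights have absolute sum at most $2^{1-N}$. Its operator therefore has norm at most
$$C\sup_{j>N}|\lambda_j|+C2^{-N}.$$
Hence the limiting series converges unconditionally to an operator $B$, and $\|B_N-B\|\to0$. By the min–max principle, the ordered positive and negative eigenvalues converge. So $\operatorname{sp}B=\Lambda$.

### F.2 (b) implies (c)

Only the case $d=1$, $s=\nu+1/2\in\mathbb N$ needs proof. In this case
$$\langle f_1,f_2\rangle=c_s\sum_{j\le s}\binom sj\int f_1^{(j)}f_2^{(j)} .$$
Let $B\in\mathcal L$ and $\lambda\ne0$. By compactness, there is $x_0$ such that $|\langle Bf,f\rangle|\le\frac12|\lambda|\|f\|^2$ for all $f$ supported in $(-\infty,x_0]$.

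Suppose that $\lambda$ has multiplicity greater than $s$. Then some nonzero eigenfunction $\phi$ satisfies $\phi^{(j)}(x_0)=0$ for all $j<s$. The function $\phi_-=\phi1_{(-\infty,x_0]}$ belongs to $H$. By (3),
$$\lambda\|\phi_-\|^2=\langle B\phi,\phi_-\rangle=\langle B\phi_-,\phi_-\rangle ,$$
so $\phi_-=0$.

Let $b$ be the largest number such that $\phi=0$ on $(-\infty,b]$. For small $h>0$, put $N_h=\|\phi^{(s)}\|_{L^2[b,b+h]}>0$. On $[b,b+h]$, we have $\phi^{(j)}=O(\sqrt h\,N_h)$ for $j<s$.

Let $T$ be the Taylor polynomial of $\phi$ of degree $s-1$ at $b+h$. Fix $\chi\in C_c^\infty$ equal to one near $b$, and put
$$f_h=(\phi-\chi T)1_{(-\infty,b+h]}\in H .$$
As $h\to0$, we have
$$\|f_h\|+\|\chi T\|=O(N_h),\qquad \|f_h\|_\infty=o(N_h),\qquad \langle\phi,f_h\rangle=(c_s+o(1))N_h^2 .$$
Thus $f_h/N_h\to0$ weakly, and compactness gives $\|Bf_h\|=o(N_h)$.

Since $\phi=f_h+\chi T$ on the support of $f_h$, identity (3) gives
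$$\lambda\langle\phi,f_h\rangle=\langle f_h+\chi T,Bf_h\rangle=o(N_h^2).$$
This is a contradiction. ∎

## G Proof of theorem 2

Part (a) follows from the argument of F.1, using only the case $r=0$ of Proposition 1. We prove (b). Section G.2 uses translations as in concentration-compactness [10]. Section G.3 adapts the usual perturbation argument based on a "3G" inequality for Green functions [3].

### G.1 Localization

We use two standard facts about $H=H^s(\mathbb R^d)$ with $s>d/2$. The first is the product estimate [9]:
$$\|uv\|\le C(\|u\|_\infty\|v\|+\|u\|\|v\|_\infty).$$
The second is the localization principle [14, §2.4.7]. If $u_p$, for $p\in\mathbb Z^d$, is supported within a fixed distance of $p$, then $\|\sum u_p\|^2\le C\sum\|u_p\|^2$. Also $f=\sum_p\chi_pf$ in $H$, for a partition of unity $\chi_p=\chi(\cdot-p)$ with $\chi\in C_c^\infty$.

Fix such a partition. Let $\eta_p=\eta(\cdot-p)$, where $\eta\in C_c^\infty$ equals one on $\operatorname{supp}\chi\cup[-1,1]^d$. Write $\|\cdot\|_1$ for the trace norm.

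Let $B\in\mathcal L$ be trace class. By (3), there are unit vectors $h_p$ with $\|B\chi_p\|=\langle B\chi_p,\eta_ph_p\rangle$. Let $X,Y:\ell^2(\mathbb Z^d)\to H$ send the basis vectors to $\chi_p$ and $\eta_ph_p$ respectively. Both maps are bounded by localization, so
$$\sum_p\|B\chi_p\|=\operatorname{tr}(Y^*BX)\le C\|B\|_1. \tag{8}$$
By (3) and the product estimate, it follows that
$$|\langle Bv,v\rangle|=\Big|\sum_p\langle B\chi_p,v^2\rangle\Big|\le C\|B\|_1\|v\|_\infty\|v\| . \tag{9}$$

### G.2 Operators close to a projection

Suppose that $B_j\in\mathcal L$ and $\|B_j-P_j\|_1\to0$, where the $P_j$ are orthogonal projections of a fixed finite positive rank. We show that, along a subsequence, there are points $x_j$ with
$$\|P_jk_{x_j}-k_{x_j}\|\to0. \tag{10}$$

By (9), $P_jv_j\to0$, and hence $B_jv_j\to0$, whenever $v_j$ is bounded in $H$ and tends to zero uniformly. In particular, unit vectors $f_j$ in the range of $P_j$ satisfy $\|f_j\|_\infty\ge c$ for large $j$. Translate so that $|f_j(0)|\ge c$.

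Pass to a subsequence along which orthonormal bases of the ranges, starting with $f_j$, converge weakly. Then $B_j$ converges weakly to a nonzero operator $Q\ge0$ of finite rank, and $Q$ satisfies (3).

For $u\in C_c^\infty$, the convergence $B_ju\to Qu$ holds in norm. To see this, put $v_j=B_ju-Qu$ and take a cutoff $\vartheta$ equal to one on $\operatorname{supp}u$. Since $v_j\to0$ weakly, $\vartheta v_j\to0$ uniformly. Therefore
$$\|v_j\|^2=\langle u,B_j(\vartheta v_j)\rangle+o(1)\to0 .$$

Give the finite-dimensional space $H/\ker Q$ the inner product $\langle Q\cdot,\cdot\rangle$. By (3), multiplication by elements of $H$ defines commuting symmetric operators on this space. Let $f$ be a common eigenvector, with eigenvalues $\ell(u)$. By density, we may take $f\in C_c^\infty$. Then
$$\langle Qf,uv\rangle=\ell(u)\langle Qf,v\rangle .$$
The nonzero distribution $\langle Qf,\cdot\rangle$ is thus annihilated by $u-\ell(u)$ for every test function $u$. Its support must be a single point $x$, with $\ell(u)=u(x)$, and so it is a multiple of evaluation at $x$.

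Hence $P_jf\to c'k_x$ with $c'\neq0$. Undoing the translations gives (10).

### G.3 A small perturbation cannot cancel the interaction

Suppose that (b) fails. Then there are $B_j\in\mathcal L$ having $1$ as a double eigenvalue, with eigenprojections $P_j$, such that $\|B_j-P_j\|_1\to0$.

By (10), along a subsequence $B_j-k_{x_j}\otimes k_{x_j}$ is within $o(1)$ in trace norm of a rank-one projection. Applying (10) again, we obtain operators
$$B=k_x\otimes k_x+k_y\otimes k_y+F,\qquad F\in\mathcal L, \tag{11}$$
that have $1$ as a double eigenvalue and have $\|F\|_1$ arbitrarily small.

By (2), $k(z)$ is comparable to $(1+|z|)^ae^{-|z|}$, and $|\partial^\gamma k(z)|\le C_\gamma k(z)$ for $|z|\ge1$. Since $a\le0$, we get
$$k(z)k(z')\le Ck(z+z'). \tag{12}$$

Define $N(f)=\sup_p\|\eta_pf\|/k(p-x)$. With constants independent of $x$ and $y$,
$$N(k_x)\le C,\qquad |f(y)|\le CN(f)\,k(y-x).$$

Put $G_p=F(\chi_pf)$. By (3), $\langle G_p,h\rangle=\langle F\chi_p,(\eta_pf)(\eta_ph)\rangle$ for all $h\in H$. We claim that
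$$\|\eta_qG_p\|\le C\|F\chi_p\|\,\|\eta_pf\|\,k(q-p).$$
For bounded $|q-p|$, this follows from the product estimate. For large $|q-p|$, take $h=k_z$ with $z\in\operatorname{supp}\eta_q$ and differentiate in $z$. Every derivative of $z\mapsto\eta_pk_z$ has $H$-norm $O(k(q-p))$ there, which proves the claim.

Summing over $p$ and using (8) and (12), we get
$$N(Ff)\le C\|F\|_1N(f).$$
For small $\|F\|_1$, the Neumann series therefore gives
$$\big((I-F)^{-1}k_x\big)(y)\ge\tfrac12k(y-x)>0 .$$

The eigenspace of $B$ for the eigenvalue $1$ is two-dimensional, so it contains $\phi\neq0$ with $\phi(y)=0$. By (11), $\phi=\phi(x)(I-F)^{-1}k_x$. Evaluating at $y$ gives $\phi(x)=0$, and hence $\phi=0$. This contradiction proves (b). ∎
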